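# A Short Proof of Corrected Closed-loop Guarantees for Stochastic Data-driven Predictive Control with Sub-Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teutsch and Leibold state that their data-driven predictive controller is recursively feasible and satisfies conditional chance constraints. We give a short, self-contained analysis of this controller based on a one-step error recursion. Recursive feasibility holds as stated. The chance constraints hold with the original constants if the normalized offline disturbances are sub-Gaussian with identity variance proxy. The original proof uses this property, but it does not follow from the stated assumptions. Without it, the same argument covers every causal data-collection experiment, provided one design constant is enlarged by a computable factor. Some correction is necessary: in an example satisfying all the original assumptions, the first output violates its constraint almost surely.

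## 1. Introduction

Data-driven predictive control (DPC) computes its predictions from a recorded input–output trajectory. If the system is disturbed, these predictions are wrong for two reasons: the record is noisy, and new disturbances act during operation. A closed-loop guarantee has to cover both.

For known models, indirect feedback [2] gives recursive feasibility by imposing the constraints on a nominal state. Knaup and Tsiotras [3] analyze resetting this state to the measurement whenever feasible, and Ao et al. [4] treat sub-Gaussian disturbances. Teutsch and Leibold [1] combine these ideas for unknown autoregressive systems with exogenous input (ARX). Their main result [1, Thm. 1] is derived through multi-step consistency relations, block pseudo-inverse identities, and three lemmas on multi-step prediction errors.

However, one step of that derivation treats a matrix built from the recorded outputs as independent of the disturbances that produced them. Such dependence can make least squares inconsistent [5–7], and it rules out general scale-invariant error bounds [8].

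In this work, we shorten the proof and correct the statement. We treat the model error as an additional bounded disturbance, as is customary in tube-based control, so that one recursion replaces the multi-step analysis. **The chance-constraint part of [1, Thm. 1] is false as printed, so we do not prove it in that form.** We prove it under either of two additions:

- the sub-Gaussian property asserted in the original proof, with the controller and all constants unchanged;
- a causal experiment and a computable margin in one design constant.

*Organization:* Section 2 restates the setting. Section 3 contains two lemmas and the theorem, which are proved in Appendices A–C. Section 4 gives the counterexample, on which these proofs do not depend. Section 5 compares the argument with earlier work, and Section 6 concludes.

*Notation:* Stacking is denoted by $\operatorname{col}$, the Euclidean and spectral norms by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For $S$ of full row rank, $S^\dagger=S^\top(SS^\top)^{-1}$. Hence
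$$(JS)^\dagger J=S^\dagger\quad\text{for invertible }J. \tag{1}$$
A sequence is persistently exciting (PE) of order $n$ if its Hankel matrix of depth $n$ has full row rank.

## 2. Problem Setup

The system and the input parameterization are
$$y_k=\Theta z_k+d_k,\qquad z_k=\operatorname{col}(\xi_k,u_k),\qquad u_k=K\xi_k+v_k. \tag{2}$$
Here $\Theta\in\mathbb R^{n_y\times p}$ is unknown, and the extended state $\xi_k$ lists the previous $T_{\rm p}$ inputs and outputs. Dropping the oldest pair and appending $(u_k,y_k)$ gives
$$\xi_{k+1}=A_{\rm cl}\xi_k+Bv_k+Ed_k,\qquad A_{\rm cl}=A+BK, \tag{3}$$
where $E$ inserts a vector in the position of the newest output.

Inputs and outputs are constrained to compact polytopes $\mathbb U$ and $\mathbb Y$ containing the origin. Let $\mathbb X=\mathbb U^{T_{\rm p}}\times\mathbb Y^{T_{\rm p}}$ and $\mathcal Z=\mathbb X\times\mathbb U$. Since $\xi_{k+1}$ contains $u_k$ and $y_k$, each input or output constraint at time $k$ is a *row*
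$$h^\top\xi_{k+1}\le g$$
with its own risk $\varepsilon\in(0,1]$. We suppress the row index.

An offline record of length $T$ gives matrices $S,Y,D$ with columns $z^{\rm d}_t,y^{\rm d}_t,d^{\rm d}_t$, where $D$ is unknown. The least-squares model and its residuals are
$$\hat\Theta=YS^\dagger=\Theta+DS^\dagger,\qquad \hat D=Y-\hat\Theta S. \tag{4}$$
Replacing $\Theta$ by $\hat\Theta$ in (3) defines $\hat A_{\rm cl}$ and $\hat B$. In [1], the regressor is $\operatorname{col}(\xi,v)$. By (1), this gives the same model, residuals, and constant $\gamma_v$ below.

For the horizon $T_{\rm f}$, let $M$ and $H$ have the respective columns
$$\operatorname{col}(\xi^{\rm d}_t,v^{\rm d}_t,\dots,v^{\rm d}_{t+T_{\rm f}-1},\hat d_t,\dots,\hat d_{t+T_{\rm f}-1}),\qquad \operatorname{col}(\xi^{\rm d}_{t+1},\dots,\xi^{\rm d}_{t+T_{\rm f}})$$
for $1\le t\le T-T_{\rm f}+1$. Assumptions 1–5 are those of [1], with the same numbering.

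**Assumption 1.** System (2) has a controllable and observable realization of order $n_x$ with input $(u,d)$. □

**Assumption 2.** The disturbances are iid and zero-mean, with $\mathbb E[\exp(\lambda^\top d)]\le\exp(\lambda^\top\Sigma\lambda/2)$ for all $\lambda$, where $\Sigma\succ0$. The online disturbances are independent of the record and of $\xi_0$. □

**Assumption 3.** The sequences $(v^{\rm d},d^{\rm d})$ and $(v^{\rm d},\hat d)$ are PE of order $n_x+T_{\rm p}+T_{\rm f}$. The matrices $S$ and $M$ have full row rank. □

The conditions on $\hat d$ and $M$ come from [1, Sec. 3.2], where the right inverse $M^\dagger$ is used to define the predictor.

**Assumption 4.** A known compact polytope contains $(A,B)$, and $\|A_{\rm cl}^j\|\le c_\xi\gamma^j$ for all its members and all $j\ge0$, with $\gamma\in(0,1)$. A known constant $\gamma_v$ satisfies $\max_{z\in\mathcal Z}\|S^\dagger z\|\le\gamma_v$. □

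From this polytope, [1] computes a constant $c$ for each row, and matrices $\bar\Sigma_l$ with $\bar\Sigma_0=0$. We use only the following properties, for all $j,l\ge0$:
$$a_j:=\Sigma^{1/2}E^\top(A_{\rm cl}^j)^\top h,\qquad \|a_j\|\le c\gamma^j,\qquad \bar\Sigma_{l+1}\succeq A_{\rm cl}\bar\Sigma_lA_{\rm cl}^\top+E\Sigma E^\top. \tag{5}$$
Put $n_\theta=n_yp$, and define $\delta>0$ and $\rho$ by
$$n_\theta\delta=n_\theta\ln(1+\delta)+2\ln(2/\varepsilon),\qquad \rho=\sqrt{n_\theta(1+\delta)}. \tag{6}$$
With $\sigma_l=(h^\top\bar\Sigma_{l+1}h)^{1/2}$, the constraint tightening of [1] is
$$\eta_l=c\,\gamma_v\rho\sum_{j=0}^l\gamma^j+\sigma_l\sqrt{2\ln(2/\varepsilon)}. \tag{7}$$

**Assumption 5.** A terminal set satisfies $\hat A_{\rm cl}\mathbb X_\infty\subseteq\mathbb X_\infty$. For each row, $h^\top\xi\le g-\eta_\infty$ on $\mathbb X_\infty$, where $\eta_\infty\ge\eta_l$ for all $l\ge0$. □

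Set $\tilde\eta_l=\eta_l$ for $l<T_{\rm f}$ and $\tilde\eta_l=\eta_\infty$ otherwise, so that $0\le\eta_l\le\tilde\eta_l\le\eta_\infty$. All design quantities, including $K$ and $\gamma_v$, may depend on the record.

## 3. Method

We first identify the predictor, then bound its one-step error, and finally state the closed-loop guarantees.

### 3.1. Causal Predictors

From an initial state $\zeta_0$, the controller of [1] predicts
$$\operatorname{col}(\zeta_1,\dots,\zeta_{T_{\rm f}})=HM^\dagger\operatorname{col}(\zeta_0,v_0,\dots,v_{T_{\rm f}-1},0). \tag{8}$$
Its output predictor consists of the rows of (8) that give the newest output in each state.

**Lemma 1.** Under Asm. 3, (8) is the recursion $\zeta_{l+1}=\hat A_{\rm cl}\zeta_l+\hat Bv_l$. □

*Proof.* See Appendix A. ∎

### 3.2. One-step Prediction Error

Let $W=\Sigma^{-1/2}D$. By (4), the normalized error of the model at $z$ is $WS^\dagger z$. For a given row, call the record *accurate* if
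$$\|WS^\dagger z\|\le\gamma_v\rho\qquad\text{for all }z\in\mathcal Z. \tag{9}$$
Let $\mathcal B$ be the event that the record satisfies Asm. 3–5 but is not accurate. Bounding its probability is the only step that needs an additional hypothesis. For $V,\Lambda\succ0$, define $\rho_\star(V,\Lambda)>0$ by
$$\rho_\star(V,\Lambda)^2=\big(1+\lambda_{\max}(V^{-1}\Lambda)\big)\big(n_y\ln\det(I+\Lambda^{-1}V)+2\ln(2/\varepsilon)\big).$$

**Assumption 6.** At least one of the following holds.

(a) For a $T\times p$ matrix $S_{\rm l}$ with orthonormal columns whose range contains that of $S^\top$, and every deterministic $\Gamma$,
$$\mathbb E\big[\exp\operatorname{tr}(\Gamma^\top WS_{\rm l})\big]\le\exp(\|\Gamma\|_F^2/2).$$

(b) The experiment is causal: $d^{\rm d}_t$ is independent of $(z^{\rm d}_1,\dots,z^{\rm d}_t,d^{\rm d}_1,\dots,d^{\rm d}_{t-1})$. Moreover, for some $\Lambda\succ0$ fixed before the experiment, $\gamma_v$ is chosen so that, for each row,
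$$\gamma_v\ge\frac{\rho_\star(SS^\top,\Lambda)}{\rho}\,\max_{z\in\mathcal Z}\|S^\dagger z\|. \tag{10}$$
□

Alternative (a) is the property asserted in [1, App. C]. It would follow from Asm. 2 if $S$ were independent of $D$. Alternative (b) allows the dependence present in ARX data, and the right side of (10) can be computed from the record.

**Lemma 2.** Under Asm. 2 and 6, $\Pr[\mathcal B]\le\varepsilon/2$ for each row. □

*Proof.* See Appendix B. ∎

### 3.3. Stochastic DPC Scheme and Guarantees

Let $\mathcal P(\zeta,m)$ be the optimal control problem in $v_0,\dots,v_{T_{\rm f}-1}$ with predictor (8) and constraints
$$\zeta_0=\zeta\in\mathbb X,\qquad h^\top\zeta_{l+1}\le g-\tilde\eta_{m+l}\quad(\text{all rows},\ 0\le l<T_{\rm f}),\qquad \zeta_{T_{\rm f}}\in\mathbb X_\infty. \tag{11}$$
Its cost is a weighted sum of squares of the outputs, inputs, and terminal state predicted from the measured state. The proof of the theorem does not use the cost.

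At time $k$, the controller solves $\mathcal P(\xi_k,0)$ if this is feasible, which we call a *reset*. Otherwise it solves $\mathcal P(\zeta,k-\tilde k)$, where $\zeta$ is the previous one-step prediction and $\tilde k$ is the latest reset time. It applies the first planned correction $v$ through (2).

The chance constraints of [1] hold the state at the reset fixed and let the subsequent disturbances have their original law [1, Sec. 2]. They also average over the record [1, Lem. 1 and 3]. To write this out, consider a run that is reset at the state $\xi$ at time $s$ and is not reset again. Define
$$\pi_l(\xi)=\Pr\big[h^\top\xi_{s+l+1}>g\ \big|\ \text{record}\big].$$
If the record fails Asm. 3–5 or $\mathcal P(\xi,0)$ is infeasible, no such run starts, and we put $\pi_l(\xi)=0$. Whenever $\tilde k=s$, the closed loop agrees through time $k$ with the run from $\xi_s$. The chance constraint conditioned on $\xi_{\tilde k}=\xi$, with $l=k-\tilde k$, then reads
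$$\mathbb E[\pi_l(\xi)]\le\varepsilon. \tag{12}$$

**Theorem 1.** Let Asm. 1–5 hold.

(i) If $\mathcal P(\xi_0,0)$ is feasible, the controller's problem is feasible at every time $k\ge0$.

(ii) For each row and each accurate record, $\pi_l(\xi)\le\varepsilon/2$ for all $\xi$ and all $l\ge0$.

(iii) If Asm. 6 also holds, the chance constraint (12) holds for each row, all $\xi$, and all $l\ge0$. □

*Proof.* See Appendix C. ∎

**Remark 1.** If $\xi_s$ is the random closed-loop state instead of a fixed vector, it carries information about the record. Part (ii) then gives
$$\Pr[\tilde k=s,\ h^\top\xi_{k+1}>g\mid\xi_s]\le\varepsilon/2+\Pr[\mathcal B\mid\xi_s].$$
Under Asm. 6, the right side has mean at most $\varepsilon$. It is at most $\varepsilon$ almost surely if Asm. 6(a) holds conditionally on $\xi_s$, since Appendix B then applies to the conditional law. We claim no bound conditioned on the absence of later resets, an event that changes the law of the disturbances. □

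## 4. Evaluation

We now show that Asm. 6 cannot simply be dropped. Consider the system
$$y_k=10y_{k-1}+u_{1,k}+d_k \tag{13}$$
with two inputs, the second of which has no effect, and with $T_{\rm p}=T_{\rm f}=1$.

**Proposition 1.** For system (13) and any risks in $(0,1)$, there are a bounded disturbance law, an open-loop experiment, constraint sets, design parameters, and a deterministic $\xi_0$ such that, almost surely, Asm. 1–5 hold, $\mathcal P(\xi_0,0)$ is feasible, and $y_0\notin\mathbb Y$. □

*Proof.* See Appendix D. ∎

The violation is almost sure and occurs at $k=\tilde k=0$. It therefore contradicts [1, Thm. 1] whether the record is fixed or averaged over, and however later resets are treated.

In the experiment, the second input grows at the same rate as the output. A linear combination of the two nearly reproduces the current disturbance, so least squares fits the noise. This adapts the known inconsistency under repeated explosive roots, due to Nielsen and studied in [6, 7]. The inputs are very large, which Asm. 3 permits. The example does not call the simulations in [1] into question.

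## 5. Discussion

The shifted plan in Appendix C is the standard argument of [2–4], and the equal division of risk between offline and online disturbances is taken from [1]. The simplification lies in the steps between them.

First, the record is an exact trajectory of the fitted model, which identifies the predictor immediately. This replaces the projector and block pseudo-inverse calculations of [1, App. B]. A related observation on residual-based predictors appears in [9]. We use neither the fundamental lemma nor Asm. 1, and from Asm. 3 we need only the ranks of $S$ and $M$.

Second, the recursion (16) below replaces the Toeplitz error formulas, telescoping of matrix powers, and Kronecker vectorization behind [1, Lem. 1–3]. It holds along every trajectory. It therefore covers inputs that react to online disturbances and runs longer than the horizon, so no transfer from open-loop predictions to the closed loop is needed.

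The concentration argument is not new. Appendix B is the method of mixtures [10, 11], and the radius $\rho_\star$ appears in [12, Cor. 5]. The radius $\rho$, which [1] takes from [4, Thm. 2], equals $\rho_\star(V,V/\delta)$. One calculation thus serves both alternatives of Asm. 6. It also locates the gap in [1]: the original constant corresponds to choosing $\Lambda$ after seeing the data.

The correction can be modest. If $V=SS^\top$ satisfies $V/2\preceq\delta\Lambda\preceq2V$, then
$$\rho_\star^2\le(1+2/\delta)\big(n_\theta\ln(1+2\delta)+2\ln(2/\varepsilon)\big).$$
For the values $n_\theta=8$ and $\varepsilon=0.1$ used in [1], the factor in (10) is then below $1.35$. Asm. 5 and initial feasibility must be checked with the enlarged $\gamma_v$.

## 6. Conclusion

The controller of [1] is recursively feasible under its original assumptions, but its chance constraints need an additional hypothesis. They follow from one error recursion and two elementary tail bounds. The constants are the original ones under Asm. 6(a), and include the margin (10) for a general causal experiment.

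## Appendix A. Proof of Lemma 1

By (4), the record obeys $\xi^{\rm d}_{t+1}=\hat A_{\rm cl}\xi^{\rm d}_t+\hat Bv^{\rm d}_t+E\hat d_t$. Let $\mathcal L$ be the matrix that maps an initial state, $T_{\rm f}$ inputs, and $T_{\rm f}$ disturbances to the next $T_{\rm f}$ states of this recursion. Column by column, $H=\mathcal LM$, so $HM^\dagger=\mathcal L$. Setting the disturbances to zero gives the claim. ∎

## Appendix B. Proof of Lemma 2

Suppose that random matrices $X\in\mathbb R^{n_y\times p}$ and $V\succeq0$ satisfy
$$\mathbb E\Big[\exp\Big(\operatorname{tr}(\Gamma^\top X)-\tfrac12\operatorname{tr}(\Gamma V\Gamma^\top)\Big)\Big]\le1\qquad\text{for all deterministic }\Gamma. \tag{14}$$
For a deterministic $\Lambda\succ0$, average (14) over $\Gamma$ with independent $\mathcal N(0,\Lambda^{-1})$ rows. Tonelli's theorem and completing the square give
$$\mathbb E\Big[\det(I+\Lambda^{-1}V)^{-n_y/2}\exp\Big(\tfrac12\|X(V+\Lambda)^{-1/2}\|_F^2\Big)\Big]\le1.$$
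By Markov's inequality, the integrand exceeds $2/\varepsilon$ with probability at most $\varepsilon/2$. For $V\succ0$, we have $V^{-1}\preceq(1+\lambda_{\max}(V^{-1}\Lambda))(V+\Lambda)^{-1}$. So, outside that event and whenever $V\succ0$,
$$\|XV^{-1/2}\|_F\le\rho_\star(V,\Lambda). \tag{15}$$

Under Asm. 6(a), (14) holds with $X=WS_{\rm l}$ and $V=I$. Take $\Lambda=I/\delta$. By (6), $\rho_\star^2=(1+1/\delta)n_\theta\delta=\rho^2$. Since $WS^\dagger z=XS_{\rm l}^\top S^\dagger z$, (15) and Asm. 4 give (9).

Under Asm. 6(b), take $X=WS^\top$ and $V=SS^\top$. The exponent in (14) is
$$\sum_{t=1}^T\Big((\Gamma z^{\rm d}_t)^\top\Sigma^{-1/2}d^{\rm d}_t-\tfrac12\|\Gamma z^{\rm d}_t\|^2\Big).$$
By causality and Asm. 2, the exponential of the $t$-th term has conditional mean at most one, given the regressors up to time $t$ and the earlier disturbances. Conditioning successively for $t=T,\dots,1$ proves (14). Since $WS^\dagger z=(XV^{-1/2})V^{-1/2}z$ and $\|V^{-1/2}z\|=\|S^\dagger z\|$, (15) and (10) give (9). ∎

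## Appendix C. Proof of Theorem 1

(i) Take a feasible plan for $\mathcal P(\zeta_0,m)$, delete its first input, and append $v=0$. By Lem. 1, the states predicted from $\zeta_1$ are $\zeta_2,\dots,\zeta_{T_{\rm f}},\hat A_{\rm cl}\zeta_{T_{\rm f}}$. In $\mathcal P(\zeta_1,m+1)$, the retained states face the same tightenings as before. By Asm. 5, the last state lies in $\mathbb X_\infty$ and so satisfies every tightened row. Also $\zeta_1\in\mathbb X$, because it arises from $\zeta_0\in\mathbb X$ by appending a pair in $\mathbb U\times\mathbb Y$. Thus $\mathcal P(\zeta_1,m+1)$ is feasible. A reset occurs only when its own problem is feasible, so (i) follows by induction.

(ii) Fix an accurate record and a run that is reset at time $s$ and not afterwards. Now let $\zeta_t$ denote the nominal initial state used at time $t\ge s$, and put $\bar z_t=\operatorname{col}(\zeta_t,K\zeta_t+v_t)$. Lem. 1 and (11) give
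$$\zeta_{t+1}=\hat A_{\rm cl}\zeta_t+\hat Bv_t,\qquad \bar z_t\in\mathcal Z,\qquad h^\top\zeta_{t+1}\le g-\eta_{t-s}.$$
The true and fitted models differ only in the newest output. By (3) and (4), the error $e_t=\xi_t-\zeta_t$ therefore obeys
$$e_s=0,\qquad e_{t+1}=A_{\rm cl}e_t+E\,(d_t-DS^\dagger\bar z_t). \tag{16}$$
Let $k=s+l$ and $N=\sum_{j=0}^la_j^\top\Sigma^{-1/2}d_{k-j}$. Solving (16) and using (5) and (9),
$$h^\top e_{k+1}=N-\sum_{j=0}^la_j^\top WS^\dagger\bar z_{k-j}\le N+c\,\gamma_v\rho\sum_{j=0}^l\gamma^j.$$
By (7), a violation $h^\top\xi_{k+1}>g$ thus forces $N>\sigma_l\beta$, where $\beta=\sqrt{2\ln(2/\varepsilon)}$.

Iterating the last inequality in (5) gives $\sum_{j=0}^l\|a_j\|^2\le\sigma_l^2$. If $\sigma_l=0$, then $N=0$ and no violation occurs. Otherwise, the $a_j$ are fixed given the record, so Asm. 2 yields $\mathbb E[e^{\lambda N}\mid\text{record}]\le e^{\lambda^2\sigma_l^2/2}$. Markov's inequality with $\lambda=\beta/\sigma_l$ gives $\pi_l(\xi)\le e^{-\beta^2/2}=\varepsilon/2$.

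(iii) By (ii) and Lem. 2, $\mathbb E[\pi_l(\xi)]\le\varepsilon/2+\Pr[\mathcal B]\le\varepsilon$. ∎

## Appendix D. Proof of Proposition 1

*Design.* Write $\xi=(u_1^-,u_2^-,y^-)$ and $z=(\xi,u_1,u_2)$, so that $\Theta z=10y^-+u_1$. Asm. 1 holds with the scalar state $y^-$.

Take $K\xi=(-10y^-,0)$ and the polytope $\{(A,B)\}$. Then $A_{\rm cl}^2=0$ and $\|A_{\rm cl}\|=10$, so $\gamma=1/2$ and $c=c_\xi=20$ are valid for box constraints. Take $\Sigma=1$, $\gamma_v=1$, identity cost weights, and $\bar\Sigma_{l+1}=A_{\rm cl}\bar\Sigma_lA_{\rm cl}^\top+2I$.

All tightenings (7) then have a common bound $\eta_\infty$ that depends only on the risks. Fix an integer $b\ge\max\{2,2\eta_\infty\}$, put $T=(30b)^2$, and set
$$\mathbb U=[-10b,10b]^2,\quad \mathbb Y=[-b,b],\quad \mathbb X_\infty=[-5b,5b]^2\times[-\tfrac b2,\tfrac b2],\quad \xi_0=(0,0,\tfrac b5).$$

*Experiment.* For now, let the offline disturbances be any vector $d\in\{-1,1\}^T$. Start from $u^{\rm d}_0=0$ and $y^{\rm d}_0=0$. For a parameter $L>0$, let the first input equal $L$ at $t=2$ and zero otherwise. Let the second input equal $L^210^t$ for $t\ge1$. Then
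$$\Theta z^{\rm d}_t=x_t+\frac{u^{\rm d}_{2,t-1}}{10L},\qquad x_t:=\sum_{1\le j<t}10^{t-j}d_j.$$
Let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb R^T$, and let $\varphi=(10^t)_{t=1}^T$. Consider the invertible map
$$J_Lz=\Big(\frac{u_1}L,\ \frac{u_1^-}L,\ \frac{u_2}{L^2},\ \frac{u_2^-}{L^2},\ \Theta z-\frac{u_2^-}{10L}\Big).$$
The rows of $J_LS$ are $\mathbf 1_2,\ \mathbf 1_3,\ \varphi,\ \varphi/10-\mathbf 1_1,\ x$. None depends on $L$.

Let $\Pi$ be the orthogonal projector onto the complement of the first four rows, and put $q=\Pi x$. Define $r_t=\sum_{t<j\le T}10^{t-j}d_j$, so that $\|r\|\le\sqrt T/9$. The vector $x+d+r$ is a multiple of $\varphi$, so $q=-\Pi(d+r)$. Moreover,
$$\|\Pi d\|^2=T-3-\frac{\big(\sum_{t=4}^T10^td_t\big)^2}{\sum_{t=4}^T100^t}\ge T-3-\Big(\frac{10}9\Big)^2\ge\Big(\frac89\Big)^2T.$$
Hence $\|q\|\ge7\sqrt T/9$. In particular, $S$ has full row rank.

As $L\to\infty$, we have $J_Lz\to(0,0,0,0,\Theta z)$. The last column of $(J_LS)^\dagger$ is $q/\|q\|^2$, and $(d+r)^\top q=-\|q\|^2$. So (1) and (4) give, uniformly on bounded sets,
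$$S^\dagger z\to\frac{q}{\|q\|^2}\,\Theta z,\qquad \hat\Theta z\to\kappa\,\Theta z,\qquad \kappa=1+\frac{d^\top q}{\|q\|^2}=-\frac{r^\top q}{\|q\|^2},\qquad |\kappa|\le\frac17.$$
Now $|\Theta z|\le20b$ on $\mathcal Z$, $\Theta\operatorname{col}(\xi,K\xi)=0$, and $\Theta\operatorname{col}(\xi_0,0)=2b$. Therefore, for large $L$,
$$\max_{z\in\mathcal Z}\|S^\dagger z\|<1,\qquad \max_{\xi\in\mathbb X_\infty}|\hat\Theta\operatorname{col}(\xi,K\xi)|<\frac b2,\qquad |\hat\Theta\operatorname{col}(\xi_0,0)|<\frac b3, \tag{17}$$
since the three limits are at most $6/7$, $0$, and $2b/7$.

There are finitely many sign vectors $d$, so one $L$ works for all of them. By continuity, there is $\tau\in(0,1)$ such that $S$ keeps full row rank and (17) persists when each input entry and disturbance changes by at most $\tau$. Let the actual disturbances be iid uniform on $[-1,-1+\tau]\cup[1-\tau,1]$. Add independent uniform variables on $[-\tau,\tau]$ to all offline input entries. Then (17) holds for every realization.

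*Assumptions.* Asm. 2 holds because $\mathbb E[e^{\lambda d_k}]\le\cosh\lambda\le e^{\lambda^2/2}$. The first inequality in (17) completes Asm. 4. The second, together with $K\mathbb X_\infty\subseteq[-5b,5b]^2$ and $\eta_\infty\le b/2$, gives Asm. 5.

Each remaining condition in Asm. 3 says that a Gram determinant is nonzero. These determinants are rational functions of the offline inputs and disturbances, which have a joint density. Each condition therefore holds almost surely as soon as it holds for one record.

For $(v^{\rm d},d^{\rm d})$, take unit pulses in $v_1,v_2,d$ at times $10,20,30$. These are PE of the required order $3$. For the conditions on $\hat d$ and $M$, start from zero and put these pulses in $v_1,v_2,y$ instead. The six component sequences of $\operatorname{col}(\xi,v,y)$ are then nonzero with disjoint supports. Thus $\hat\Theta=0$ and $\hat d=y$, and both conditions hold.

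*Violation.* By the last inequality in (17), the input $u=0$ takes $\xi_0\in\mathbb X$ to a predicted state in $\mathbb X_\infty$. So $\mathcal P(\xi_0,0)$ is feasible. Its cost is $2\|u\|^2+2|\hat\Theta\operatorname{col}(\xi_0,u)|^2$. Comparison with $u=0$ shows that the optimal input satisfies $\|u_0\|<b/3$. Consequently,
$$y_0=2b+u_{1,0}+d_0>2b-\frac b3-1>b,$$
and $y_0\notin\mathbb Y$. ∎
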